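# Kullback-Leibler Divergence Constrained Distributionally Robust Optimization with Repeated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Hong (2013) showed that a minimax distributionally robust optimization (DRO) problem over a Kullback-Leibler (KL) ball of radius $\eta$ is equivalent to a one-layer convex program, when the loss is convex in the decision and has a light right tail. We extend their theorem to losses that depend on $T$ independent draws from the ambiguous distribution, where the inner maximization is nonconvex. We construct one-layer programs, indexed by $n\ge T$ and convex whenever the loss is convex in the decision, whose optimal values decrease to that of the DRO problem. This requires that the additive part of the loss has a light right tail and that the remainder is uniformly integrable in a worst-case sense. For $T=1$ this is exactly the theorem of Hu and Hong. If the remainder has worst-case second moment $\sigma^2$, the error is at most $12\sigma\sqrt{T(T-1)\eta/n}$, for every nominal distribution and with no continuity or concavity in the inputs. Over losses in $[0,1]$, the largest error is of order $\min\{1,\sqrt{T(T-1)\eta/n}\}$ uniformly in $T$, $\eta$ and $n$, and for $T=2$ we find the exact asymptotic constant. A variant with capped likelihood ratios recovers the worst-case expectation, as an iterated limit, for every loss whose positive part is nominally integrable. For bounded losses we also give an approximating program with a single additional scalar variable.

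## 1 Introduction

Stochastic optimization models need a distribution for their random parameters, and this distribution is seldom known. A common remedy is to fix a nominal distribution $P_0$ and guard against every member of the ambiguity set $\mathbb P=\{P: D(P\|P_0)\le\eta\}$, where $D$ is the KL divergence and $\eta>0$. The resulting model is

$$\underset{x\in X}{\text{minimize}}\ \ \sup_{P\in\mathbb P}\ \mathrm E_P[H(x,\xi)]. \tag{1}$$

Hu and Hong (2013, Theorems 1 and 2) showed that, if a real-valued $g$ has a *light right tail*, that is, $\mathrm E_{P_0}[e^{sg}]<\infty$ for some $s>0$, then

$$\sup_{P\in\mathbb P}\mathrm E_P[g]=\rho(g):=\inf_{\alpha>0}\Big\{\alpha\log \mathrm E_{P_0}\big[e^{g/\alpha}\big]+\alpha\eta\Big\}. \tag{2}$$

Their main result, Theorem 4, uses (2) to turn Problem (1) into a single minimization over $(x,\alpha)$. The functional $\rho$ is the entropic value-at-risk of Ahmadi-Javid (2012). Similar dualities hold for other divergences (Ben-Tal et al. 2013, Shapiro 2017, Kuhn et al. 2025).

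These dualities rest on the linearity of the expectation in $P$. In many applications, however, the ambiguous distribution is used repeatedly. It generates the demands of successive periods, or the service times of successive customers. The appropriate model is then

$$\underset{x\in X}{\text{minimize}}\ \ V(x):=\sup_{P\in\mathbb P}\ \mathrm E_{P^T}[H(x,\xi_1,\dots,\xi_T)], \tag{3}$$

where $P^T$ is the $T$-fold product. The inner objective is a polynomial of degree $T$ in $P$, and (2) no longer applies.

Lam (2016) expanded the inner value of Problem (3) as $\eta\to0$. Ghosh and Lam (2019) analyzed a stochastic Frank-Wolfe method for it, which is a local method. For Wasserstein balls, Kharitenko et al. (2025) lifted the problem to $n$ inputs and symmetrized the loss, and proved that the resulting convex relaxations converge when the loss is concave in the inputs. We borrow their lifting, although its direct KL analogue need not converge (Section 2.1).

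The closest limit theorem is that of Lacker (2020, Section 1.3). For bounded continuous losses it already implies the convergence in our Theorem 2, without a rate. Rates for related laws of large numbers under sublinear expectations are known for averages of finite-dimensional vectors (Fang et al. 2019).

In this paper we extend the theorem of Hu and Hong to every $T$. We average the loss over all $T$-subsets of $n$ inputs and apply $\rho$ to the inputs one at a time. Under a tail condition that reduces to theirs when $T=1$, the resulting conservative one-layer programs become exact as $n\to\infty$. Our main contribution is an error bound that needs only a worst-case second moment. It is free of the dimension and support size of $P_0$, and it covers discontinuous and unbounded losses. For example, it applies to every Lipschitz loss of inputs with exponential tails. For bounded losses we prove a lower bound of the same order in $T$, $\eta$ and $n$.

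The approach has limitations. For $T\ge2$, exactness is in general reached only in the limit, and the size of the programs can grow exponentially with $n$. Moreover, a light tail of the whole loss does not ensure convergence. We give a counterexample and a modified program that handles this case.

Section 2 develops the reformulation, and Section 3 proves that its error bound is sharp. Section 4 gives a program with one additional variable. Section 5 treats special cases, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Minimax Distributionally Robust Optimization with Repeated Inputs

Let $X\subset\Re^d$, and let $P_0$ be any distribution on a Borel subset $\Xi$ of a Euclidean space. For each $x$, the loss $H(x,\cdot)$ is a real-valued Borel function on $\Xi^T$. An expectation with an infinite negative part is taken to be $-\infty$.

Averaging $H$ over permutations of its inputs preserves convexity in $x$ and every well-defined expectation in (3). We therefore take $H$ to be symmetric in its inputs. We often suppress $x$, and we write

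$$\kappa=\sqrt{T(T-1)\eta/n}.$$

### 2.1 Solving the Inner Maximization Problem

For $n\ge T$ and a symmetric $G$ on $\Xi^T$, define the U-statistic

$$U_n[G](z_1,\dots,z_n)=\binom nT^{-1}\sum_{|S|=T}G(z_S).$$

Then $\mathrm E_{P^n}U_n[H]=\mathrm E_{P^T}H$ whenever the latter is well defined.

A first attempt is to apply (2) to $U_n[H]$ with the ball of radius $n\eta$ around $P_0^n$. This fails. Take $T=2$, $H=z_1z_2$, $P_0=\text{Bernoulli}(2^{-10})$ and $\eta=5\log2$. Every $P\in\mathbb P$ has mean at most $0.6$, so $V\le0.36$. The equal mixture of $P_0^n$ and the point mass at $(1,\dots,1)$ lies in the lifted ball, and it has value at least $0.5$ for every $n$.

We instead apply $\rho$ repeatedly, as in robust dynamic programming (Iyengar 2005). For $f$ on $\Xi^n$, set

$$v_n=f,\qquad v_{i-1}(z_1,\dots,z_{i-1})=\rho\big(v_i(z_1,\dots,z_{i-1},\cdot)\big),\qquad \rho_n(f)=v_0. \tag{4}$$

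The infimum in (2) may be restricted to rational $\alpha$, so each $v_i$ is Borel. Like $\rho$, the functional $\rho_n$ is monotone and sublinear, and it commutes with adding constants. Coordinates on which $f$ does not depend may be deleted.

A distribution $Q$ on $\Xi^n$ is specified by the conditional distributions $P_i$ of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. Let $\mathbb Q_n$ be the set of $Q$ for which every $P_i$ takes values in $\mathbb P$. The following dynamic programming fact is standard, and Appendix A.1 proves it in the form we need.

**Lemma 1.** *If $f\ge0$ and $Q\in\mathbb Q_n$, then $\mathrm E_Qf\le\rho_n(f)$. If $f$ is real-valued and $\rho_n(f^+)<\infty$, then $\rho_n(f)=\sup_{Q\in\mathbb Q_n}\mathrm E_Qf$, and this value is finite.*

Our approximation of $V$ is

$$V_n(x)=\rho_n\big(U_n[H(x,\cdot)]\big).$$

By Lemma 1, it corresponds to an adversary who may change the distribution after every draw. The next theorem shows that this freedom is worth little. Its proof is in Appendix A.2.

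**Theorem 1.** *Let $G$ be a symmetric real-valued Borel function on $\Xi^T$, let $Q$ be a distribution on $\Xi^n$ with $n\ge T$, and let $\bar P=\frac1n\sum_{i=1}^nP_i$. Suppose that, for some $\sigma<\infty$, either*

*(i) $Q\in\mathbb Q_n$ and $\rho_T(G^2)\le\sigma^2$, or*

*(ii) $D(Q\|P_0^n)\le n\eta$ and $|G|\le\sigma$.*

*Then*

$$\Big|\mathrm E_QU_n[G]-\mathrm E_Q\big[\mathrm E_{\bar P^T}G\big]\Big|\le12\sigma\kappa .$$

**Remark 1.** Theorem 1 is a finite de Finetti theorem. Diaconis and Freedman (1980) mix over empirical distributions, which have infinite divergence from a continuous $P_0$. Information-theoretic versions (Brandão and Harrow 2017, Berta et al. 2023) condition on some coordinates of an exchangeable vector. Here $Q$ need not be exchangeable, and in case (i) the mixing distribution $\bar P$ always lies in $\mathbb P$. The latter property is what removes the gap seen in the example above.

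We make the following assumption on the loss.

**Assumption 1.** *For every $x\in X$, we have $H(x,z)=\frac1T\sum_{t=1}^Th(z_t)+G(z)$ for real-valued Borel functions $h$ and $G$, which may depend on $x$, such that $h$ has a light right tail and $\rho_T\big((|G|-M)^+\big)\to0$ as $M\to\infty$.*

For $T=1$ we may take $G=0$, which gives the assumption of Hu and Hong. The condition on $G$ holds if

$$\sigma(x)^2:=\rho_T(G^2)<\infty,$$

because $(|G|-M)^+\le G^2/M$. It also holds if $\mathrm E_{P_0^T}[e^{s|G|}]<\infty$ for all $s$. Indeed, using one $\alpha$ at every step of (4) gives $\rho_T(f)\le\alpha\log\mathrm E_{P_0^T}[e^{f/\alpha}]+\alpha T\eta$. Take $f=(|G|-M)^+$, let $M\to\infty$, and then let $\alpha\to0$.

**Theorem 2.** *Under Assumption 1, $V_n(x)$ is finite and decreases to $V(x)$ for every $x\in X$. If $\sigma(x)<\infty$, then for all $n\ge T$,*

$$0\le V_n(x)-V(x)\le12\,\sigma(x)\sqrt{\frac{T(T-1)\eta}{n}}. \tag{5}$$

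*In particular, the error is at most $6B\kappa$ if $H(x,\cdot)$ takes values in an interval of length $B$.*

*Proof.* By sublinearity, $\rho_n(U_n[H]^+)\le\rho(h^+)+\rho_T(|G|)<\infty$, so Lemma 1 applies. Since $P^n\in\mathbb Q_n$ for every $P\in\mathbb P$, we have $V\le V_n$. The function $U_{n+1}[H]$ is the average of the $n+1$ copies of $U_n[H]$ obtained by omitting one coordinate. Sublinearity therefore gives $V_{n+1}\le V_n$.

Let $Q\in\mathbb Q_n$. Then $\bar P\in\mathbb P$ by convexity, so $\mathrm E_{\bar P^T}H\le V$. The additive part causes no error, because

$$\mathrm E_Q\Big[\frac1n\sum_ih(\xi_i)\Big]=\mathrm E_Q\big[\mathrm E_{\bar P}h\big]\in[-\infty,\infty).$$

Applying Theorem 1 to $G$ gives $\mathrm E_QU_n[H]\le V+12\sigma(x)\kappa$, which proves (5). In general, we apply Theorem 1 to $G$ clipped to $[-M,M]$ and bound the remainder by Lemma 1. This gives

$$V_n\le V+12M\kappa+2\rho_T\big((|G|-M)^+\big).$$

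Let $n\to\infty$ and then $M\to\infty$. For the last claim, take $h$ to be the midpoint of the interval. □

### 2.2 Solving the Minimax Problem

Consider the following problem. Its variables are $x\in X$ and Borel decision rules $\alpha_i:\Xi^i\to(0,\infty)$ and $v_i:\Xi^i\to\Re$ for $0\le i<n$, with $v_n=U_n[H(x,\cdot)]$:

$$\begin{array}{ll}\text{minimize}& v_0\\ \text{subject to}&\alpha_i(y)\log\mathrm E_{P_0}\big[e^{v_{i+1}(y,\xi)/\alpha_i(y)}\big]+\alpha_i(y)\eta\le v_i(y)\quad\text{for }P_0^i\text{-a.e. }y,\ \ 0\le i<n.\end{array} \tag{6}$$

It has no inner maximization and involves only the nominal distribution.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) The optimal value of Problem (6) decreases to that of Problem (3) as $n\to\infty$. For $T=1$ the two values agree already at $n=1$.*

*(b) If $x_n$ is part of an $\varepsilon$-optimal solution of Problem (6), then $V(x_n)\le V(x)+12\sigma(x)\kappa+\varepsilon$ for every $x\in X$ with $\sigma(x)<\infty$.*

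*(c) If $X$ is convex and $H$ is convex in $x$, then Problem (6) and the function $V_n$ are convex.*

*Proof.* Fix $x$. By monotonicity of $\rho$, every feasible $v_0$ is at least $V_n(x)$. Conversely, the functions in (4) are finite almost everywhere. Given $\delta>0$, add $(n-i)\delta$ to the $i$th of them, and let $\alpha_i(y)$ be the first $\delta$-optimal rational in a fixed enumeration. This point is feasible, so the infimum for fixed $x$ is $V_n(x)$.

Parts (a) and (b) now follow from Theorem 2 and $\inf_n\inf_xV_n=\inf_x\inf_nV_n$. For (c), the map $(\alpha,g)\mapsto\alpha\log\mathrm E_{P_0}[e^{g/\alpha}]$ is jointly convex and nondecreasing in $g$. □

For $T=n=1$, Problem (6) is the program in Theorem 4 of Hu and Hong (2013).

### 2.3 Losses with Heavier Tails

Assumption 1 cannot be replaced by a light tail of the whole loss. The following is proved in Appendix A.3.

**Proposition 1.** *Let $T=2$ and $\eta,\varepsilon>0$. There exist $P_0$ and $H$ with $\mathrm E_{P_0^2}[e^{|H|/2}]<\infty$ such that $V\le\varepsilon$, while $V_n\ge\frac\eta2\min\{1,\sqrt{\eta/2}\}$ for every $n\ge2$.*

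The remedy is a cap on the likelihood ratio, a constraint that Hu and Hong (2013, Section 2.2) proposed for heavy tails. For $K>1$, let $\mathbb P^K=\{P\in\mathbb P:\mathrm dP/\mathrm dP_0\le K\}$ and

$$\rho^K(g)=\inf_{\alpha>0,\ \lambda\in\Re}\Big\{\lambda+\alpha\eta+\mathrm E_{P_0}\Big[\max_{0\le u\le K}\{u(g-\lambda)-\alpha u\log u\}\Big]\Big\}.$$

By $\phi$-divergence duality (Shapiro 2017), $\rho^K(g)\ge\sup_{P\in\mathbb P^K}\mathrm E_Pg$, with equality for integrable $g$. Define $V^K$ and $V_n^K$ using $\mathbb P^K$ and $\rho^K$. The function $V_n^K$ is again convex when $H$ is convex in $x$.

**Theorem 4.** *Suppose only that $\mathrm E_{P_0^T}[H(x,\cdot)^+]<\infty$. Then*

$$V^K(x)=\lim_{n\to\infty}V_n^K(x),\qquad V(x)=\lim_{K\to\infty}\lim_{n\to\infty}V_n^K(x),$$

*where $V(x)$ may be $+\infty$. If $H(x,\cdot)$ is square integrable under $P_0^T$, then $0\le V_n^K-V^K\le12\kappa\,(K^T\mathrm E_{P_0^T}H^2)^{1/2}$.*

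*Proof.* First let $H$ be integrable. The proofs of Lemma 1 and Theorems 1 and 2 apply to the closed convex set $\mathbb P^K\subset\mathbb P$, with $\rho^K$ in place of $\rho$. For $f\ge0$ we have $\rho_T^K(f)\le K^T\mathrm E_{P_0^T}f$. Hence Assumption 1 holds for $\rho^K$ with $h=0$. This gives the first limit and the error bound.

In general, let $H_M=\max\{H,-M\}$. With the loss shown in brackets, $V^K[H]\le V_n^K[H]\le V_n^K[H_M]$. It therefore suffices to show that $V^K[H_M]\downarrow V^K[H]$.

The densities $L$ of members of $\mathbb P^K$ form a weakly compact subset of $L^2(P_0)$. On this set, $L\mapsto\mathrm E_{P_0^T}[f\prod_tL(\xi_t)]$ is weakly continuous when $f$ is the indicator of a rectangle. By $L^1$ approximation, the same holds for every integrable $f$. The maxima of a decreasing sequence of continuous functions on a compact set converge to the maximum of their limit. This proves the first limit.

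For the second, let $P\in\mathbb P$ have density $L$ and satisfy $\mathrm E_{P^T}H^-<\infty$. Set $L_M=\min\{L,M\}/Z_M$, where $Z_M\uparrow1$ is the normalizing constant. We have $L_M\le M/Z_M$, with equality wherever $L>L_M$. Thus, for $\phi(u)=u\log u$, convexity gives

$$\phi(L)-\phi(L_M)\ge\phi'(M/Z_M)(L-L_M).$$

The right side has mean zero, so $L_M$ defines a member of $\mathbb P^K$ for all $K\ge M/Z_M$. By monotone convergence, applied to $H^+$ and $H^-$, its objective value tends to $\mathrm E_{P^T}H$. Hence $V^K\uparrow V$. □

## 3 Sharpness of the Error Bound

One may ask whether a better analysis, or a better lifted loss, would improve (5). Call $W:\Xi^n\to\Re$ an *unbiased lifting* of $H$ if $\mathrm E_{P^n}W=\mathrm E_{P^T}H$ for all distributions $P$. The two results of this section are proved in Appendix A.3.

**Theorem 5.** *For all $n\ge T\ge2$ and $\eta>0$, there exist a finite set $\Xi$, with $P_0$ uniform, and a symmetric $H:\Xi^T\to\{0,1\}$ such that every unbiased lifting $W$ satisfies*

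$$\rho_n(W)-V\ge\tfrac18\min\{1,\kappa\}.$$

Let $\Gamma(T,\eta,n)$ be the supremum of $V_n-V$ over all nominal distributions and all losses with values in $[0,1]$. Theorems 2 and 5 give, for all $n\ge T$ and $\eta>0$,

$$\tfrac18\min\{1,\kappa\}\le\Gamma(T,\eta,n)\le\min\{1,6\kappa\}.$$

For two inputs we can also identify the constant.

**Proposition 2.** *For every $\eta>0$, $\ \sqrt n\,\Gamma(2,\eta,n)\to\frac23\sqrt{2\eta}$ as $n\to\infty$.*

## 4 A Program with One Additional Variable

Problem (6) uses decision rules, whereas the program of Hu and Hong has only $d+1$ variables. For bounded losses we can keep that dimension by replacing the exponential with a large power. Let $b=\eta+\sqrt\eta$ and $p=b\sqrt n$, and consider

$$\underset{x\in X,\ t\in\Re}{\text{minimize}}\quad t+e^{n\eta/p}\Big(\mathrm E_{P_0^n}\Big[\big((U_n[H(x,\cdot)]-t)^+\big)^p\Big]\Big)^{1/p}. \tag{7}$$

For $p>1$, this problem is convex if $X$ is convex and $H$ is convex in $x$. Let $F_n(x)$ be the infimum over $t$, which is a higher moment risk measure (Krokhmal 2007).

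**Theorem 6.** *Suppose that $H(x,\cdot)$ takes values in an interval of length $B$, that $n\ge T$, and that $n>b^{-2}$. Then*

$$-\frac{BT}{\sqrt n}\le F_n(x)-V(x)\le\frac{BT(3+6\sqrt\eta)}{\sqrt n}.$$

The proof, in Appendix A.4, rests on case (ii) of Theorem 1.

## 5 Special Cases and Illustrations

### 5.1 Lipschitz Losses with Exponential Tails

Suppose that $|H(z)-H(z')|\le\Lambda\sum_t\|z_t-z_t'\|$. Fix $z^\circ\in\Xi$, and suppose that $r(z)=\|z-z^\circ\|$ has a light right tail. This covers, for instance, waiting times in a single-server queue with exponential inputs.

Let $H^\circ=H(z^\circ,\dots,z^\circ)$ and

$$G(z)=H(z)-H^\circ-\sum_t\big[H(z_t,z^\circ,\dots,z^\circ)-H^\circ\big].$$

Then $H-G$ is additive, with a light right tail. If $s$ maximizes $r(z_s)$, then $|G(z)|\le2\Lambda\sum_{t\ne s}r(z_t)$. It follows that $G^2\le8\Lambda^2\sum_{t<u}r(z_t)r(z_u)$, and so

$$\sigma\le2\Lambda\sqrt{T(T-1)}\,\rho(r)<\infty .$$

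Thus (5) applies, even though the worst-case second moment of $H$ itself may be infinite.

### 5.2 Ambiguous Constraints

Under Assumption 1, the sets $\{x:V_n(x)\le0\}$ increase with $n$. They satisfy the ambiguous constraint $V(x)\le0$, and their union contains $\{x:V(x)<0\}$.

For a chance constraint at level $\beta$, let $H$ be the symmetrized indicator of violation. The constraint $V_n(x)\le\beta$ is then safe. It admits every $x$ whose worst-case violation probability is at most $\beta-6\kappa$.

## 6 Conclusions

Under Assumption 1, the one-layer reformulation of KL divergence constrained DRO extends from one input to any finite number of independent inputs, as a decreasing limit of conservative programs. For losses in $[0,1]$, the largest error at level $n$ is of order $\min\{1,\sqrt{T(T-1)\eta/n}\}$, and no other unbiased lifting improves this order. We have not determined the exact constant for $T\ge3$, nor a necessary and sufficient tail condition for $V_n\to V$.

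## A Appendix

We repeatedly use the convexity and the chain rule of $D$, and the Donsker-Varadhan inequality $\mathrm E_Rf\le D(R\|R')+\log\mathrm E_{R'}e^f$.

### A.1 Proof of Lemma 1

The Donsker-Varadhan inequality gives $\mathrm E_Pg\le\rho(g)$ for $P\in\mathbb P$. Iterated integration then gives $\mathrm E_Qf\le\rho_n(f)$, first for $f\ge0$ and then whenever $\rho_n(f^+)<\infty$.

If $g>-\infty$, then $\rho(g)>-\infty$, because $P_0(\cdot\mid g\ge-M)\in\mathbb P$ for large $M$. Hence, when $\rho_n(f^+)<\infty$, all the $v_i$ in (4) are finite almost everywhere.

Fix $\varepsilon>0$ and consider the Borel set of pairs $(y,P)\in\Xi^{i-1}\times\mathbb P$ with $\mathrm E_Pv_i(y,\cdot)\ge v_{i-1}(y)-\varepsilon$. By (2), its section at $y$ is nonempty for almost every $y$. The Jankov-von Neumann theorem (Bertsekas and Shreve 1978, Proposition 7.49) gives a universally measurable selection, which agrees almost everywhere with a Borel one. These selections define $Q\in\mathbb Q_n$ with $\mathrm E_Qf\ge v_0-n\varepsilon$. □

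### A.2 Proof of Theorem 1

For $T=1$ the two expectations are equal, so let $T\ge2$. In both cases,

$$\frac1n\sum_i\mathrm E\,D(P_i\|P_0)\le\eta. \tag{8}$$

We use a tangent sequence, as in decoupling theory (de la Peña 1999). At step $i$, draw $\xi_i$ and $\xi_i'$ independently from $P_i$, which depends only on $\xi_1,\dots,\xi_{i-1}$. Given all of $\xi$, the $\xi_i'$ are then independent with distributions $P_i$.

Let $r_1,\dots,r_n$ be independent Bernoulli$(\tau)$ variables, independent of everything else. Put $Y_i=\xi_i$ if $r_i=1$, and $Y_i=\xi_i'$ otherwise. For every $T$-set $S$,

$$\mathrm E[G(Y_S)^2\mid r]\le\sigma^2,\qquad \mathrm E_{\bar P^T}G^2\le\sigma^2. \tag{9}$$

This is immediate in case (ii). In case (i), the distribution of $Y_i$ given any of the earlier $Y_j$ is a mixture of members of $\mathbb P$. So the distribution of $Y_S$ lies in $\mathbb Q_T$, as does $\bar P^T$, and Lemma 1 gives (9).

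Let $d_H(R,R')$ be the $L^2$ distance between the square roots of the densities, so that $d_H^2\le D(R\|R')$. If $G^2$ has mean at most $\sigma^2$ under both $R$ and $R'$, the Cauchy-Schwarz inequality gives

$$|\mathrm E_RG-\mathrm E_{R'}G|\le2\sigma\, d_H(R,R'). \tag{10}$$

Suppose first that $n\le9(T-1)$. Consider the distribution of $\xi_S$ for a uniform $T$-set $S$, and the mixture $\mathrm E[\bar P^T]$. By (8), the chain rule and convexity, each has divergence at most $T\eta$ from $P_0^T$. By (10) and the triangle inequality, the error is at most $4\sigma\sqrt{T\eta}\le12\sigma\kappa$.

From now on, let $n>9(T-1)$ and $m=2T-2$. Then $n\ge10$, $n\ge 2T$ and $n-m\ge7n/9$. The function $\varphi(\tau)=\mathrm E\,U_n[G](Y)$ is a polynomial, and $\varphi(1)=\mathrm E_QU_n[G]$.

Let $J$ be a uniform $m$-subset of $\{1,\dots,n\}$, and let $I\ne I'$ be uniform indices outside $J$. Define

$$g(z)=\binom m{T-1}^{-1}\sum_{A\subset J,\ |A|=T-1}G(z,Y_A),\qquad \Delta_i=g(\xi_i)-g(\xi_i')\quad(i\notin J).$$

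Differentiating with respect to the parameter of each $r_i$ gives

$$\varphi'(\tau)=T\,\mathrm E\Delta_I. \tag{11}$$

Fix $0<\tau<1$.

*Step 1: the second moment of $\Delta_I$.* Condition on $Y$ and on the $2T$-set $C=J\cup\{I,I'\}$. Let $S$ be a uniform $T$-subset of $C$. For $i\in C$, let $s_i=1$ if $i\in S$ and $s_i=-1$ otherwise. Put

$$c_i=\mathrm E_S[s_iG(Y_S)],\qquad w=\mathrm E_S[G(Y_S)^2].$$

We have $\sum_ic_i=0$, and $\mathrm E_S[s_is_j]=-1/(2T-1)$ for $i\ne j$. Hence $\mathrm E_S(\sum_ic_is_i)^2=\frac{2T}{2T-1}\sum_ic_i^2$. Applying the Cauchy-Schwarz inequality to $\sum_ic_i^2=\mathrm E_S[G(Y_S)\sum_ic_is_i]$ yields

$$\sum_ic_i^2\le\frac{2T}{2T-1}\,w .$$

The average of $(c_I-c_{I'})^2$ over the choice of $I\ne I'$ in $C$ equals $2\sum_ic_i^2/(2T-1)$. Moreover,

$$c_I-c_{I'}=\frac T{2T-1}\big(g(Y_I)-g(Y_{I'})\big).$$

With (9), these facts give $\mathrm E\big(g(Y_I)-g(Y_{I'})\big)^2\le4\sigma^2/T$.

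Given everything except $r_I$ and $r_{I'}$, the variables $g(Y_I)$ and $g(Y_{I'})$ are independent. Their variances are $\tau(1-\tau)\Delta_I^2$ and $\tau(1-\tau)\Delta_{I'}^2$. Therefore

$$\mathrm E\Delta_I^2\le\frac{2\sigma^2}{T\tau(1-\tau)}. \tag{12}$$

*Step 2: the mean of $\Delta_I$.* Fix $J$ and $r$. Define a reference distribution for $(\xi,\xi')$ by the same sequential construction, with one change: for $j\in J$, the selected variable $Y_j$ is drawn from $P_0$. By the chain rule, the divergence of the true distribution from the reference is $\sum_{j\in J}\mathrm E\,D(P_j\|P_0)$.

Under the reference, $Y_J$ can be generated first, which fixes $g$. For $i\notin J$, the variable $\Delta_i$ is then symmetric given $Y_J$ and the past. Since $\cosh u\le e^{u^2/2}$, the reference expectation of

$$\exp\sum_{i\notin J}\big(\lambda\Delta_i-\lambda^2\Delta_i^2/2\big)$$

is at most one for every $\lambda\in\Re$. Apply the Donsker-Varadhan inequality, average over $J$ and $r$, and use (8). This gives

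$$(n-m)\Big(\lambda\,\mathrm E\Delta_I-\frac{\lambda^2}2\mathrm E\Delta_I^2\Big)\le m\eta .$$

Optimizing over $\lambda$ gives $(\mathrm E\Delta_I)^2\le2m\eta\,\mathrm E\Delta_I^2/(n-m)$. By (11) and (12),

$$|\varphi'(\tau)|\le\sigma\sqrt{\frac{8T(T-1)\eta}{(n-m)\,\tau(1-\tau)}}.$$

Integrating over $\tau$, we obtain

$$|\varphi(1)-\varphi(0)|\le\pi\sqrt{72/7}\;\sigma\kappa. \tag{13}$$

*Step 3: comparison of $\varphi(0)$ with the mixture.* Condition on $\xi$. Let $R$ be the distribution of $(\xi'_{j_1},\dots,\xi'_{j_T})$, where the indices are sampled uniformly without replacement. Let $A_a=\{j_1,\dots,j_a\}$, and let $\bar P_a$ be the average of the $P_j$ with $j\notin A_a$.

We use the chain rule, convexity, the bound $D\le\chi^2$, and the variance formula for sampling without replacement. They give

$$D(R\|\bar P^T)\le\sum_{a=0}^{T-1}\mathrm E\,\chi^2(\bar P_a\|\bar P)=\sum_{a=0}^{T-1}\frac a{(n-a)(n-1)}\cdot\frac1n\sum_j\chi^2(P_j\|\bar P).$$

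We have $\mathrm dP_j/\mathrm d\bar P\le n$. The elementary inequality $3(u-1)^2\le2(u+2)(u\log u-u+1)$ therefore gives $\chi^2(P_j\|\bar P)\le\frac23(n+2)D(P_j\|\bar P)$. Also, $\sum_jD(P_j\|\bar P)\le\sum_jD(P_j\|P_0)$.

Now take expectations, and use (8), $n\ge10$ and $n-a\ge8n/9$. We obtain

$$D\big(\mathrm E R\,\big\|\,\mathrm E\bar P^T\big)\le\frac89\cdot\frac9{8n}\cdot\frac{T(T-1)}2\,\eta=\frac{\kappa^2}2 .$$

By (9) and (10), $|\varphi(0)-\mathrm E[\mathrm E_{\bar P^T}G]|\le\sqrt2\,\sigma\kappa$. Adding (13) completes the proof, since $\pi\sqrt{72/7}+\sqrt2<12$. □

### A.3 Proofs of Theorem 5 and Propositions 1 and 2

For $\omega,\omega'\in\{0,1\}^\ell$, let $A(\omega,\omega')=(-1)^{\langle\omega,\omega'\rangle}$. We use a version of Lindsey's lemma on Hadamard matrices.

**Lemma 2.** *Suppose that $\omega(z)$ is uniform on $\{0,1\}^\ell$ under $P_0$. For $P\in\mathbb P$ and $|f|,|g|\le1$,*

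$$\big|\mathrm E_{P^2}\big[f(z)g(z')A(\omega(z),\omega(z'))\big]\big|\le\varepsilon_\ell:=2^{-\ell/4}+\frac{8(\eta+1)}{\ell\log2}.$$

*Proof.* Let $L=\mathrm dP/\mathrm dP_0$ and $M=2^{\ell/4}$. Then $P(L>M)\le(\eta+1)/\log M$ and $\mathrm E_{P_0}[L^2\mathbb 1_{\{L\le M\}}]\le M$. The kernel has operator norm $2^{-\ell/2}$ on $L^2(P_0)$. The left side is therefore at most $M2^{-\ell/2}+2(\eta+1)/\log M$. □

*Proof of Theorem 5.* Let $\Xi=\{0,1\}^\ell$, viewed as a vector space over the field with two elements. Put $\nu=T(T-1)/2$ and $\delta=\min\{\nu^{-1/2},\sqrt{\eta/n}\}$. Define

$$H(z)=\mathbb 1\Big\{\prod_{s<t}\big(1+\delta A(z_s,z_t)\big)>1\Big\}.$$

Let $Q$ be supported on linearly independent $n$-tuples, with weights proportional to $\prod_{i<j}(1+\delta A(z_i,z_j))$. This distribution is exchangeable.

We first show that $Q\in\mathbb Q_n$ for large $\ell$. If $z_1,\dots,z_{n-1}$ are linearly independent, the signs $A(z_i,z)$ are independent and uniform under $P_0$. So $\prod_{i<n}(1+\delta A(z_i,z))$ is a density with second moment $(1+\delta^2)^{n-1}\le e^{\eta(n-1)/n}$.

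The last conditional distribution of $Q$ is obtained from this density by deleting the span of $z_1,\dots,z_{n-1}$ and renormalizing. The deleted mass is at most $4^{n-1}2^{-\ell}$. For large $\ell$, the resulting density has second moment at most $e^\eta$, so its divergence is at most $\eta$ by Jensen's inequality. By exchangeability, the earlier conditional distributions are mixtures of last ones. Thus $Q\in\mathbb Q_n$.

If $W$ is an unbiased lifting, comparing coefficients of the homogeneous polynomials $\mathrm E_{P^n}W$ and $\mathrm E_{P^n}U_n[H]$ shows that the symmetrization of $W$ is $U_n[H]$. Hence

$$\rho_n(W)\ge\mathrm E_QW=\mathrm E_QH(\xi_1,\dots,\xi_T).$$

Let $\mu_\delta$ be the distribution of $\nu$ independent signs with mean $\delta$. Under $P^n$ with $P\in\mathbb P$, any nonempty product of distinct signs $A(\xi_i,\xi_j)$, $i<j$, has mean at most $\varepsilon_\ell$ in absolute value. To see this, fix all coordinates except one pair that occurs in the product, and apply Lemma 2. So, as $\ell\to\infty$, the signs become independent and uniform, uniformly in $P\in\mathbb P$.

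Under $P_0^n$ the probability of linear independence tends to one. It follows that under $Q$ the signs become independent with mean $\delta$. Since $H$ is the likelihood ratio test between $\mu_\delta$ and $\mu_0$, the difference $\mathrm E_QH-V$ converges to the total variation distance $\mathrm{TV}(\mu_\delta,\mu_0)$.

Let $\Sigma$ be the sum of the $\nu$ signs, and let $\lambda=\arctan\nu^{-1/2}$. Then $\mathrm E_{\mu_0}\sin(\lambda\Sigma)=0$, while

$$\mathrm E_{\mu_\delta}\sin(\lambda\Sigma)=\operatorname{Im}(\cos\lambda+\mathrm i\delta\sin\lambda)^\nu .$$

This complex number has modulus at least $(1+1/\nu)^{-\nu/2}\ge e^{-1/2}$. Its argument lies in $[\frac\pi4\delta\sqrt\nu,\,1]$. So its imaginary part is at least $e^{-1/2}\frac\pi4(\sin1)\,\delta\sqrt\nu\ge0.4\,\delta\sqrt\nu$. Hence

$$\mathrm{TV}(\mu_\delta,\mu_0)\ge0.2\min\{1,\kappa/\sqrt2\}>\tfrac18\min\{1,\kappa\},$$

and a large $\ell$ completes the proof. □

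*Proof of Proposition 1.* Let $z=(k,\omega)$, where under $P_0$ the integer $k\ge1$ has probability $2^{-k}$ and $\omega$ is independent and uniform on $[0,1]$. Let $A_k$ be the kernel $A$ applied to the first $\ell_k$ binary digits, where $\ell_k$ is chosen so that $\sum_k2k\varepsilon_{\ell_k}\le\varepsilon$. Put

$$H(z,z')=kA_k(\omega,\omega')+k'A_{k'}(\omega,\omega').$$

The exponential moment is finite because $e^{1/2}<2$. Lemma 2 gives $V\le\varepsilon$.

Fix $n$ and a large $k$. Let $\theta=\eta/(2k)$ and $\delta=\min\{1,\sqrt{\eta/2}\}$. We define $Q$ as follows. The integer components are drawn independently from the mixture that gives weight $\theta$ to the point $k$ and weight $1-\theta$ to their nominal distribution. Let $i^*$ be the first index at which $k$ appears. The $\omega_j$ are uniform for $j\le i^*$. For $j>i^*$ they have density $1+\delta A_k(\omega_{i^*},\cdot)$, unless $A_k(\omega_{i^*},\cdot)\equiv1$, in which case they stay uniform.

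Each step has divergence at most $\theta k\log2+\delta^2\le\eta$, so $Q\in\mathbb Q_n$. All these densities have nonnegative Walsh coefficients. Hence, for $i<j$, both terms of $H(\xi_i,\xi_j)$ have nonnegative mean given $\xi_1,\dots,\xi_{j-1}$. When $i=i^*$, the first of these means is at least $k\delta$. Therefore

$$V_n\ge k\delta\theta(1-\theta-2^{-k})^n,$$

and the right side tends to $\delta\eta/2$ as $k\to\infty$. □

*Proof of Proposition 2.* It suffices to prove the limit $\frac43\sqrt{2\eta}$ for losses $G$ with values in $[-1,1]$.

For the upper bound, let $Q\in\mathbb Q_n$ and

$$M_j(z)=\sum_{i<j}\big[G(\xi_i,z)-\mathrm E_{P_i}G(\cdot,z)\big].$$

For fixed $z$, Hoeffding's lemma gives $\mathrm E e^{\lambda M_j(z)}\le e^{\lambda^2(j-1)/2}$. Apply the Donsker-Varadhan inequality with the reference in which $\xi_j$ is drawn from $P_0$. This gives $\mathrm EM_j(\xi_j)\le\sqrt{2\eta(j-1)}$. The average of $\mathrm E_{P_i\times P_j}G$ over $i\ne j$ is within $2/n$ of $\mathrm E_{\bar P^2}G\le V$. Hence

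$$V_n-V\le\binom n2^{-1}\sum_{j=2}^n\sqrt{2\eta(j-1)}+\frac2n\sim\frac43\sqrt{\frac{2\eta}n}.$$

For the lower bound, take $G=A$ on $\{0,1\}^\ell$, so that $V\le\varepsilon_\ell$. Let

$$\psi(\delta)=\tfrac12\big[(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\big],$$

which satisfies $\psi(\delta)\sim\delta^2/2$ as $\delta\to0$. Let $\delta_j\in[0,1]$ be the largest number with $(j-1)\psi(\delta_j)\le\eta$. Draw $\xi_j$ with density $\prod_{i<j}(1+\delta_jA(\xi_i,\cdot))$ if the earlier draws are linearly independent, and from $P_0$ otherwise. This defines $Q\in\mathbb Q_n$.

The densities are bounded by $2^n$, so the probability of linear dependence vanishes as $\ell\to\infty$. Thus $\mathrm E_QU_n[G]\to\binom n2^{-1}\sum_j(j-1)\delta_j$. Since $(j-1)\delta_j\sim\sqrt{2\eta j}$ as $j\to\infty$, the two bounds match. □

### A.4 Proof of Theorem 6

Let $q=p/(p-1)$. For bounded $U$ and $c>1$, it is known (see, e.g., Pichler and Schlotter 2020) that

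$$\inf_t\{t+c\|(U-t)^+\|_p\}=\sup\{\mathrm E[LU]:L\ge0,\ \mathrm EL=1,\ \|L\|_q\le c\}.$$

So $F_n$ is the supremum of $\mathrm E_QU_n[H]$ over the $Q$ whose density $L$ satisfies $\|L\|_q\le e^{n\eta/p}$. By Jensen's inequality, any density $L$ has divergence at most $p\log\|L\|_q$.

We first describe a smoothing operation. Let $P$ have density $L$ and finite divergence $D$ from $P_0$. Put $Z=\mathrm E_{P_0}L^{1/q}=\mathrm E_PL^{-1/p}$ and $\gamma(P)=-p\log Z$. Jensen's inequality gives $0\le\gamma(P)\le D$.

Let $P^\circ$ have density $L^{1/q}/Z$. Its $q$-norm is $e^{\gamma(P)/p}$, so $D(P^\circ\|P_0)\le\gamma(P)$. Since $Z\le1$,

$$\mathrm{TV}(P,P^\circ)\le\mathrm E_P(1-L^{-1/p})^+\le\frac{\mathrm E_P(\log L)^+}p\le\frac{D+\sqrt D}p. \tag{14}$$

The last step uses $\mathrm E_P(\log L)^-\le\mathrm{TV}(P,P_0)$ and Pinsker's inequality.

If $P\in\mathbb P$, then $(P^\circ)^n$ is feasible for $F_n$. By (14), its value is at least $\mathrm E_{P^T}H-BTb/p$. This proves the lower bound.

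For the upper bound, let $Q$ be feasible, with density $L$ and conditional distributions $P_i$. Then $D(Q\|P_0^n)\le n\eta$, and Theorem 1(ii) gives

$$\mathrm E_QU_n[H]\le\mathrm E_Q[\mathrm E_{\bar P^T}H]+6B\kappa. \tag{15}$$

It remains to move $\bar P$ into $\mathbb P$. Iterated conditioning and Jensen's inequality give, respectively,

$$\mathrm E_Q\exp\frac{\sum_i\gamma(P_i)-\log L}p=1,\qquad \mathrm E_Q\exp\frac{\log L-n\eta}p\le\|L\|_q\,e^{-n\eta/p}\le1 .$$

Since $u^+\le e^u/2$, the excess $\zeta=\big(\frac1n\sum_i\gamma(P_i)-\eta\big)^+$ satisfies $\mathrm E_Q\zeta\le p/n$.

Let $R=\frac1n\sum_iP_i^\circ$. Then $D(R\|P_0)\le\eta+\zeta$. By (8) and (14), $\mathrm E_Q\mathrm{TV}(\bar P,R)\le b/p$. The mixture $R'=(\eta R+\zeta P_0)/(\eta+\zeta)$ lies in $\mathbb P$, and Pinsker's inequality gives

$$\mathrm{TV}(R,R')\le\frac{\zeta}{\eta+\zeta}\min\{1,\sqrt{\eta+\zeta}\}\le\frac{2\zeta}b .$$

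Hence $\mathrm E_Q\mathrm{TV}(\bar P,R')\le b/p+2p/(nb)=3/\sqrt n$. The first term on the right of (15) is therefore at most $V+3BT/\sqrt n$. Since $\kappa\le T\sqrt{\eta/n}$, the upper bound follows. □

## References

Ahmadi-Javid, A. 2012. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, **155** 1105-1123.

Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. 2013. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, **59** 341-357.

Berta, M., L. Gavalakis, I. Kontoyiannis. 2023. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.

Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Brandão, F. G. S. L., A. W. Harrow. 2017. Quantum de Finetti theorems under local measurements with applications. *Communications in Mathematical Physics*, **353** 469-506.

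de la Peña, V. H. 1999. A general class of exponential inequalities for martingales and ratios. *Annals of Probability*, **27** 537-564.

Diaconis, P., D. Freedman. 1980. Finite exchangeable sequences. *Annals of Probability*, **8** 745-764.

Fang, X., S. Peng, Q.-M. Shao, Y. Song. 2019. Limit theorems with rate of convergence under sublinear expectations. *Bernoulli*, **25** 2564-2596.

Ghosh, S., H. Lam. 2019. Robust analysis in stochastic simulation: Computation and performance guarantees. *Operations Research*, **67** 232-249.

Hu, Z., L. J. Hong. 2013. Kullback-Leibler divergence constrained distributionally robust optimization. *Optimization Online*.

Iyengar, G. 2005. Robust dynamic programming. *Mathematics of Operations Research*, **30** 257-280.

Kharitenko, A., M. Fochesato, A. Tsiamis, N. Schmid, J. Lygeros. 2025. Distributionally robust optimization over Wasserstein balls with i.i.d. structure. arXiv:2503.23543.

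Krokhmal, P. A. 2007. Higher moment coherent risk measures. *Quantitative Finance*, **7** 373-387.

Kuhn, D., S. Shafiee, W. Wiesemann. 2025. Distributionally robust optimization. *Acta Numerica*, **34**.

Lacker, D. 2020. A non-exponential extension of Sanov's theorem via convex duality. *Advances in Applied Probability*, **52** 61-101. Section numbers refer to arXiv:1609.04744.

Lam, H. 2016. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research*, **41** 1248-1275.

Pichler, A., R. Schlotter. 2020. Entropy based risk measures. *European Journal of Operational Research*, **285** 223-236.

Shapiro, A. 2017. Distributionally robust stochastic programming. *SIAM Journal on Optimization*, **27** 2258-2275.
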